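# From Gradient Flow to SGD at Polynomial Cost: A Smoothed Equivalence and a Worst-Case Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow (GF) on the population loss is the usual idealization of stochastic gradient descent (SGD). For a general smooth non-convex loss, turning a statement about the flow into a statement about SGD costs a number of samples exponential in the time horizon. We show that this cost is polynomial in the sense of smoothed analysis. Add a small Gaussian random field to any loss with three bounded derivatives, and fix any initialization. Then the whole trajectory of one-pass SGD with polynomially many samples has nearly the same law as the trajectory of GF. No convergence rate, Lyapunov potential or landscape condition is assumed. We also show that, on all but a small fraction of perturbed losses, SGD with a random regularizer and restarts does as well as the flow on that same loss. For unperturbed losses we prove that three properties are polynomially equivalent: SGD learns under every bounded-variance noise, GF succeeds without stalling on every nearby loss, and an admissible potential with bounded Hessian exists.

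## 1 Introduction

Many analyses of non-convex learning study gradient flow on the population loss. Suppose such an analysis describes the flow up to time $T$. How many samples does SGD need to behave in the same way? For an $H$-smooth loss, Grönwall's inequality gives a bound exponential in $HT$. Elkabetz and Cohen (2021) replace $HT$ by the integral of the negative curvature along the path, and show that the exponential dependence is necessary in the worst case. Orvieto and Lucchi (2019) avoid it by shadowing arguments, for strongly convex losses and near hyperbolic saddles.

Kale, Lee, De Sa, Sekhari and Sridharan (2022) propose a general principle: convergence of GF on the population loss should imply that SGD learns. They turn a convergence rate for the flow into a Lyapunov potential, and analyze SGD when the Hessian of that potential satisfies a self-bounding condition. This condition has to be checked for each problem. They argue by example that some such condition is needed, and ask which properties of the flow's convergence would guarantee it. Chen, Sekhari and Sridharan (2024) extend the approach to Langevin dynamics, again assuming a regular potential.

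We prove that, in the smoothed model of Spielman and Teng (2004), the principle needs no potential at all. We also determine, up to polynomial factors, when it holds in the worst case. Our contributions are as follows.

- **SGD and GF have nearly the same law (Theorem 1).** After a small random perturbation of any smooth loss, a polynomially small step size suffices, from any initialization. The statement concerns the whole path, so it also covers which minimum is selected and how long plateaus last.
- **Matching the flow has polynomial smoothed sample complexity (Theorem 2).** On most perturbed losses, SGD with a random regularizer and restarts attains the value that GF attains on that loss.
- **A converse Lyapunov theorem for SGD (Theorem 3).** Without smoothing, learning under all noise is equivalent to robust success of the flow. Both are equivalent to a localized form of the hypothesis of Kale et al., which is therefore necessary as well as sufficient.

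To our knowledge, Theorem 1 is the first polynomial comparison between GF and SGD, or even gradient descent, that makes no assumption on the landscape beyond smoothness. The degree of our polynomial is very large, and we have not tried to reduce it.

Several ingredients have precedents. Changing a vector field locally to redirect an orbit is classical (Pugh, 1967), as is shadowing by an orbit of a nearby system (Coven, Kan and Yorke, 1988). Paying for a feedback control by a Gaussian change of measure is the idea of asymptotic coupling (Hairer, 2002). Raginsky, Rakhlin and Telgarsky (2017) use a change of measure to compare Langevin dynamics with its discretization. In those two arguments fresh noise arrives at every instant, whereas our perturbation is drawn once and the flow is then deterministic. Backward error analysis (Barrett and Dherin, 2021) also modifies the loss, but it improves the order of the local error and leaves its amplification in place. Cortild and Cartis (2026) study a different smoothed question, namely how random perturbations improve the convergence rate of gradient descent.

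## 2 Setup

Let $F(w)=\mathbb E_z f(w;z)$ be a population loss on $\mathbb R^d$, $d\ge2$, and fix an initial point $w_0$. A random initialization is handled by conditioning on it.

**Gradient flow.** For a loss $V$, we write $y_V$ for the solution of $\dot y=-\nabla V(y)$ with $y(0)=w_0$.

**Stochastic gradient descent.** Let $V$ be $F$ or $F$ plus a regularizer, and put $\xi(w;z)=\nabla f(w;z)-\nabla F(w)$. SGD on $V$ uses i.i.d. samples $z_n$ and iterates
$$w_{n+1}=w_n-\eta\big(\nabla V(w_n)+\xi(w_n;z_n)\big).$$
Its path is $x(t)=w_{\lfloor t/\eta\rfloor}$, and reaching time $T$ takes $\lfloor T/\eta\rfloor$ samples. Gradient descent is the case $\xi=0$.

**Assumption 1.** For every $w$, $\mathbb E\,\xi(w;z)=0$ and $\mathbb E|\xi(w;z)|^2\le\sigma^2$.

**The smoothing field.** Let $\varphi(w)=c_d(1-|w|^2)_+^8$, normalized so that $\|\varphi\|_{L^2}=1$, and let $K=\varphi*\varphi$. Let $\zeta_0,\zeta_1,\dots$ be independent centered Gaussian fields with covariance $K(w-w')$. The *standard field* is
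$$Z(w)=\sum_{j\ge0}16^{-j}\zeta_j(2^jw).$$
It is stationary, isotropic and $C^3$, and its law depends only on $d$. The perturbation of size $\delta$ is $h=\delta Z$, drawn independently of the samples. We use only the properties of $Z$ listed in Lemma 1.

**Additional notation.** We write $\|V\|_{C^m(D)}=\max_{j\le m}\sup_D\|\nabla^jV\|$, with operator norms, and omit $D$ when it is $\mathbb R^d$. The closed ball of radius $r$ about $p$ is $\mathbb B(p,r)$. The letter $C$ denotes universal constants.

## 3 Gradient Flow, Smoothing and SGD

We collect all parameters into one number.

**Assumption 2.** $F$ is $C^3$, $\delta,\varepsilon\in(0,1]$, and $B\ge2$ is an upper bound on $d$, $T$, $\sigma$, $\|F\|_{C^3}$, $1/\delta$ and $1/\varepsilon$.

The global bound on $F$ is a convenience. A loss that is $C^3$ on a ball can be multiplied by a cutoff, and our results then describe both processes until they leave that ball.

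**Theorem 1 (SGD has the law of gradient flow).** *Suppose Assumptions 1 and 2 hold and $\eta\le B^{-C}$. Let $x$ be the path of SGD on $F+h$. On an enlarged probability space there is a field $h'$ with the same law as $h$ such that, with probability at least $1-\varepsilon$,*
$$\|h-h'\|_{C^3}\le\varepsilon\qquad\text{and}\qquad\sup_{t\le T}|x(t)-y_{F+h'}(t)|\le\varepsilon .$$

Thus the laws of $x$ and $y_{F+h}$ are within Lévy–Prokhorov distance $\varepsilon$ for the uniform norm. Applying the theorem with accuracy $\varepsilon/B$ gives a learning guarantee and its converse.

**Corollary 1.** *With $B^{C}$ samples, for every level $a$,*
$$\Pr[F(x(T))\le a+\varepsilon]\ \ge\ \Pr[F(y_{F+h}(T))\le a]-\varepsilon .$$
*The same inequality holds with $x$ and $y_{F+h}$ exchanged.*

Some smoothing is needed. If $w_0$ is exponentially close to a nondegenerate local maximum, the flow leaves in a direction determined by that tiny offset. SGD leaves in a direction determined by its noise.

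We now explain the proof. Gradient flow decreases the loss, so while its speed is not too small it keeps entering regions that it has never visited. We run SGD and the flow side by side in short rounds. At the start of a round we measure the discrepancy between them, and add a small bump to the flow's loss just ahead of both paths. Crossing the bump cancels the transverse part of the discrepancy. The longitudinal part is only a shift in time. Errors are thus removed before they can be amplified, and the flow on $F+h'$, where $h'$ is $h$ plus all the bumps, follows SGD.

The bumps can depend on $h$ with exponential sensitivity, so it is not obvious that $h'$ is distributed like $h$. However, each bump is chosen using only values of $h$ outside its own support. Adding it is therefore a one-dimensional Gaussian shift, and the total variation costs of the rounds add up.

This construction stops when the gradient becomes very small. A second use of the same bumps shows that this is unlikely to happen at a point of significant negative curvature. At any other point, both paths stay nearly still until time $T$.

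### 3.1 Matching the flow on a given loss

Theorem 1 averages over the perturbation. Now suppose that the learner is given one instance $\widetilde F=F+h$, whose gradient noise may depend on $h$, and wants to match the flow on that instance. *Randomly regularized SGD* draws its own standard field $Z$ and runs SGD on $\widetilde F+s\delta Z$.

**Theorem 2 (Smoothed complexity of matching the flow).** *Suppose Assumptions 1 and 2 hold and $\eta\le B^{-C}$. There is $s=s(B)\in[B^{-C},1]$ such that, with probability at least $1-\varepsilon$ over $h$, randomly regularized SGD satisfies*
$$\Pr\Big[\widetilde F(x(T))\le\widetilde F\big(y_{\widetilde F}(T)\big)+\varepsilon\ \Big|\ h\Big]\ge\varepsilon/8 .$$

For such $h$, with probability $1-\varepsilon$ one of $O(\varepsilon^{-1}\log(2/\varepsilon))$ independent runs is as good as the flow. So around every smooth loss, the instances that GF solves and this algorithm does not have measure at most $\varepsilon$.

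## 4 SGD, Robust Flows and Potentials

We now remove the smoothing. In this section the noise may be any martingale difference sequence with conditional second moment at most $\sigma^2$. Let $F$ be $C^2$, and let $B\ge2$ bound $d$, $\|F\|_{C^2}$, $\sigma$, $1/\sigma$ and $1/\varepsilon$. For a level $a$ and a number $P\ge B$, consider three properties.

- **(a) SGD learns.** For every $\eta\le1/P$ and every such noise, SGD on $F$ visits $\{F\le a\}$ within $P/\eta$ steps with probability at least $2/3$.
- **(b) GF succeeds robustly.** Whenever $\|k\|_{C^3}\le1/P$, the path $y_{F+k}$ enters $\{F\le a\}$ by time $P$, and has speed at least $1/P$ until it does.
- **(c) A regular potential exists.** There is $\Phi\ge0$ with $\|\Phi\|_{C^2}\le P$ such that $\langle\nabla\Phi,\nabla F\rangle\ge1$ on $\{\Phi\le\Phi(w_0)+1\}\cap\{F>a\}$.

**Theorem 3 (Characterization).** *If one of these properties holds for $(a,P)$, then all three hold for $(a+2\varepsilon,P^C)$.*

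In the language of Kale et al., the function in (c) is an admissible potential on the stated set, with a constant self-bounding function. Potential arguments therefore certify every polynomial guarantee of the form (a), and (b) is the property of the flow that produces a regular potential. That robust stability yields smooth Lyapunov functions is classical in qualitative form (Lin, Sontag and Wang, 1996). Here the bounds are polynomial, and the hypothesis is only that SGD succeeds from one initial point.

## 5 Conclusion

After a small random perturbation of the loss, population gradient flow describes SGD with polynomially many samples. Without the perturbation, SGD learns under all noise exactly when the flow succeeds robustly. Some questions remain.

- Our exponents are far too large to describe practical step sizes. The true exponent in Theorem 1 is open.
- The field $Z$ has randomness at all small scales. We do not know for which models a perturbation of the labels or of the input distribution would suffice.
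- The proof uses that the path never returns to a region it has left. Momentum methods lack this property and would need another argument.

## Appendix A: Preliminaries

Let $\mathcal H$ be the Cameron–Martin space of $Z$. We use three standard facts (Bogachev, 1998; Adler and Taylor, 2007).

1. If $X$ is centered and jointly Gaussian with $Z$, then $w\mapsto\mathbb E[XZ(w)]$ has $\mathcal H$-norm at most $\|X\|_{L^2}$.
2. For $0\ne k\in\mathcal H$, we can write $Z=Z^\perp+Gk/\|k\|_{\mathcal H}$ with $G\sim N(0,1)$ independent of $Z^\perp$.
3. (Dudley.) If a centered Gaussian field satisfies $\|X(w)\|_{L^2}\le M$ and $\|X(w)-X(w')\|_{L^2}\le M|w-w'|$, then $\mathbb E\sup|X|\le CM\sqrt{d\log R}$ on any ball of radius $R\ge2$.

**Lemma 1.** *There is $A\le Cd^C$ with the following properties.*

*(a) $Z$ has a $C^3$ version with $\mathbb E\|Z\|_{C^3(\mathbb B(w_0,R))}\le A\sqrt{\log R}$ for $R\ge2$. Almost surely $\nabla Z$ grows at most linearly. Also $\operatorname{Var}\partial_1Z(w_0)\ge1$.*

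*(b) There is a function $\kappa$ supported in the unit ball, with $\|\kappa\|_{C^4}\le A$, such that*
$$\int_{\mathbb R}\nabla^2\kappa(tu)\,v\,dt=-v\qquad\text{whenever }|u|=1,\ v\perp u. \tag{1}$$
*For all $p,v\in\mathbb R^d$ and $r\in\{1,\frac12,\frac14,\dots\}$, the function $\langle v,\nabla\kappa((\cdot-p)/r)\rangle$ has $\mathcal H$-norm at most $Ar^{-4}|v|$.*

**Proof.** For $m\le5$ we have $\|\nabla^m\varphi(w)\|\le Cc_d(1-|w|^2)_+^{8-m}$. Since $\int(1-|w|^2)_+^n\,dw=\pi^{d/2}n!/\Gamma(d/2+n+1)$, derivatives of $\varphi$ of order $m$ in unit directions have $L^2$-norm at most $Cd^m$. As $\varphi$ is supported in a slab of width 2, Wirtinger's inequality gives $\|\partial_1\varphi\|_{L^2}\ge1$.

(a) Represent $\zeta_j$ as the convolution of $\varphi$ with white noise. The derivative bounds give a $C^3$ version. Dudley's bound, applied to each partial derivative, shows that the $j$-th term of $Z$ has expected $C^3(\mathbb B(w_0,R))$-norm at most $Cd^C2^{-j}\sqrt{j+\log R}$. Sum over $j$. Linear growth follows by taking $R=2^n$ and using the Borel–Cantelli lemma. Finally, $\operatorname{Var}\partial_1Z\ge\|\partial_1\varphi\|_{L^2}^2\ge1$.

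(b) The function $K$ is supported in $\mathbb B(0,2)$, and $\|K\|_{C^4}\le Cd^4$ by Cauchy–Schwarz. It is radial and radially nonincreasing, being a convolution of two nonnegative functions of that kind. Hence $\nabla^2K(tu)v=-\psi(t)v$ for $v\perp u$, where $\psi\ge0$ does not depend on $u$ or $v$. We have $\psi(0)=\|\partial_1\varphi\|_{L^2}^2\ge1$, and $\psi$ is $Cd^4$-Lipschitz. So $I=\int\psi\ge1/(Cd^4)$, and $\kappa(w)=K(2w)/(2I)$ satisfies (1).

If $2^j=2/r$, the stated function is the covariance of $Z(\cdot)$ with $-16^jI^{-1}\langle v,(\nabla\zeta_j)(2^jp)\rangle$. Fact 1 bounds its norm. ∎

We take the sample space of $Z$ to be the $C^3$ functions whose gradient grows at most linearly. All flows below then exist for all time.

**Lemma 2 (Shifts chosen without looking).** *Let $k$ be a measurable map from sample functions to a countable set of compactly supported elements of $\mathcal H$, each of norm at most $M$. Suppose that*
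$$k(u+c\,k(u))=k(u)\qquad\text{for every sample function }u\text{ and every }c\in\mathbb R. \tag{2}$$

*(a) The laws of $Z+k(Z)$ and $Z$ are within total variation distance $M$.*

*(b) Let $E$ be an event on which $k\ne0$. If $\{c:u+c\,k(u)\in E\}$ has diameter at most $l$ whenever $k(u)\ne0$, then $\Pr(E)\le lM$.*

**Proof.** Fix a nonzero value $k_*$ and write $Z=Z^\perp+Gk_*/\|k_*\|_{\mathcal H}$. By (2), the event $\{k(Z)=k_*\}$ equals $\{k(Z^\perp)=k_*\}$. So $G$ is still standard normal given $Z^\perp$ and this event.

Adding $k_*$ shifts $G$ by at most $M$, which changes its law by at most $M$ in total variation. Membership in $E$ confines $G$ to an interval of length at most $lM$. Multiply each bound by $\Pr(k(Z)=k_*)$ and sum over $k_*$. ∎

## Appendix B: Proofs from Section 3

Let $\Lambda\ge\max\{2^{10},8T,A\}$ be a power of two, and let $D=\mathbb B(w_0,\Lambda^2)$. Call $V$ *regular* if $\|V\|_{C^2(D)}\le\Lambda$. The flows that we estimate have speed at most $2\Lambda$ and run for time at most $T+1$, so they stay within $\Lambda^2/3$ of $w_0$.

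### B.1 Crossing one bump

Given a power of two $\gamma\le1/\Lambda$, called the *scale*, put
$$\tau=\gamma^8,\qquad r=\gamma\tau/16,\qquad\mu=\gamma^2\tau/100 .$$
For $p,g,e\in\mathbb R^d$ with $\gamma/2\le|g|\le2\Lambda$, let $\ell(t)=p-tg$. Write $e=e_\perp+e_\parallel$ for the components of $e$ orthogonal and parallel to $g$. Define the *bump*
$$k[p,g,e](w)=|g|\,\Big\langle e_\perp,\nabla\kappa\Big(\frac{w-\ell(\tau/2)}r\Big)\Big\rangle .$$
It is linear in $e$ and supported in *its ball* $\mathbb B(\ell(\tau/2),r)$.

**Lemma 3.** *The bump $k=k[p,g,e]$ satisfies $\|k\|_{C^3},\|k\|_{\mathcal H}\le\gamma^{-40}|e|$. Suppose also that $V$ is regular, $|p-w_0|\le\Lambda^2/2$ and $|\nabla V(p)-g|\le\tau^2$. Then the following hold.*

*(a) If $0\le t\le2\tau$ and $|w-\ell(t)|\le4\Lambda^2\tau^2$, then $\big|V(w)-V(p)+t|g|^2\big|\le\mu/2$.*

*(b) On the ball of $k$, $\big|V-V(p)+\tau|g|^2/2\big|\le\tau|g|^2/4$.*

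*(c) Let $y$ and $\tilde y$ be the flows of $V+k$ and $V$ from a common point. If $|y(t)-\ell(t)|\le4\Lambda^2\tau^2$ on $[0,\tau]$, then $|y(\tau)-\tilde y(\tau)-e_\perp|\le|e|/100$.*

**Proof.** Lemma 1 gives $\|\nabla^jk\|\le2\Lambda^2r^{-j}|e|$ for $j\le3$, and $\|k\|_{\mathcal H}\le2\Lambda^2r^{-4}|e|$. Moreover $2\Lambda^2r^{-4}=2^{17}\Lambda^2\gamma^{-36}\le\gamma^{-40}$.

(a) By Taylor's theorem, the error is at most $4\Lambda\tau^3+8\Lambda^3\tau^2+4\Lambda^3\tau^2\le\mu/2$.

(b) On the ball, $|\nabla V|\le1.1|g|$. Also $r\le\tau|g|/8$ and $\mu\le\tau|g|^2/25$. Combine these with (a) at the center.

(c) By (1), $\int_0^\tau\nabla k(\ell(t))\,dt=-e_\perp$. Grönwall's inequality gives $|y-\tilde y|\le2\tau\sup|\nabla k|\le4\Lambda^2\tau|e|/r$. Therefore
$$y(\tau)-\tilde y(\tau)-e_\perp=-\int_0^\tau\big(\nabla k(y)-\nabla k(\ell)\big)dt-\int_0^\tau\big(\nabla V(y)-\nabla V(\tilde y)\big)dt$$
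has norm at most
$$\big(8\Lambda^4\tau^3/r^2+4\Lambda^3\tau^2/r\big)|e|=\big(2048\Lambda^4\gamma^6+64\Lambda^3\gamma^7\big)|e|\le|e|/100 .\qquad∎$$

### B.2 Steering the flow

Fix $0<\theta\le\gamma^{60}$ and put $\nu=\theta/10$. A piecewise constant path $x:[0,T]\to\mathbb B(w_0,\Lambda^2/3)$ with $x(0)=w_0$ is an *approximate flow* of $V$ if
$$\Big|x(t)-w_0+\int_0^t\nabla V(x(t'))\,dt'\Big|\le\nu\qquad\text{for all }t\le T. \tag{3}$$

The following procedure is defined for every $V$ and $x$, regular or not. It builds bumps $k_i$ and a path $y$, starting from $t_0=0$ and $y(0)=w_0$.

**Round $i=0,1,\dots$** Put $X_i=x(i\tau)$ and $Y_i=y(t_i)$. Round $X_i$, $\nabla V(X_i)$ and $X_i-Y_i$ to a fixed lattice, with errors at most $\theta/100$. Call the results $p_i$, $g_i$ and $e_i$.

1. *Stop* if $(i+1)\tau>T$ or $|\nabla V(X_i)|<\gamma$.
2. *Abort* if $|\nabla V(X_i)|>\Lambda$, or $|X_i-Y_i|>\theta$, or the ball of $k[p_i,g_i,e_i]$ meets $x([0,i\tau])\cup y([0,t_i])$.
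3. Otherwise set $k_i=k[p_i,g_i,e_i]$, $\omega_i=-\langle e_i,g_i\rangle/|g_i|^2$ and $t_{i+1}=t_i+\tau+\omega_i$. Continue $y$ on $[t_i,t_{i+1}]$ as the flow of $V+k_i$.

If the procedure ends in round $m$, set $k_i=0$ for $i\ge m$. Let $U=V+\sum_ik_i$. In every completed round,
$$|e_i|\le2\theta,\qquad|\omega_i|\le4\theta/\gamma<\tau,\qquad\|k_i\|_{C^3},\ \|k_i\|_{\mathcal H}\le2\gamma^{-40}\theta\le2\gamma^{20}. \tag{4}$$

**Lemma 4 (Steering).** *Let $V$ be regular and let $x$ be an approximate flow of $V$. Then $\|U-V\|_{C^3}\le2\gamma^{20}$, and there is $t^*\le T$ with $|x-y_U|\le\gamma^2$ on $[0,t^*]$. Either $t^*=T$, or $|\nabla V(x(t^*))|<\gamma$ and $|\nabla U(y_U(t^*))|\le3\gamma$.*

**Proof.** We show by induction that the procedure never aborts. Regularity rules out the first abort condition. Let $\phi_t$ be the flow map of $V$ and let $\ell_i(t)=p_i-tg_i$. Suppose round $i$ is reached with $|X_i-Y_i|\le\theta$ and does not stop.

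*The paths are nearly straight.* For $t\le2\tau$, both $\phi_t(X_i)$ and $\phi_t(Y_i)$ are within
$$2\theta+t(2\Lambda\theta+\tau^2)+\Lambda^2t^2/2\le3\Lambda^2\tau^2$$
of $\ell_i(t)$. By (3) and Grönwall's inequality, $|x(i\tau+t)-\phi_t(X_i)|\le3\nu$ for $t\le\tau$. By (4), the flow $\hat y$ of $V+k[p_i,g_i,e_i]$ from $Y_i$ is within $\tau^2$ of $\phi_t(Y_i)$ for $t\le2\tau$. So Lemma 3(a) applies to both paths, and to $p_{i+1}$.

*The ball meets no other round.* Put $L_i=V(p_i)$ and $\Delta_i=\tau|g_i|^2\ge25\mu$. Lemma 3(a) gives $|L_{i+1}-L_i+\Delta_i|\le\mu/2$, so the levels $L_i$ decrease. Since $|\omega_i||g_i|^2\le\mu/2$, Lemma 3(a) and (b) give
$$V\in[L_{i+1}-2\mu,\ L_i+2\mu]\quad\text{on both paths during round }i,$$
$$V\in(L_{i+1}+2\mu,\ L_i-2\mu)\quad\text{on the ball of round }i.$$
Hence this ball misses $w_0$, the paths of all other rounds, and all other balls. In particular, the third abort condition does not occur.

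*The discrepancy is corrected.* We have
$$|X_{i+1}-\phi_\tau(X_i)|\le3\nu,\qquad|\phi_\tau(X_i)-\phi_\tau(Y_i)-e_i|\le2\Lambda\tau\theta+\theta/100 .$$
Lemma 3(c) gives $|\hat y(\tau)-\phi_\tau(Y_i)-(e_i)_\perp|\le\theta/50$. The velocity of $\hat y$ is within $6\Lambda^2\tau$ of $-g_i$, and $-\omega_ig_i=(e_i)_\parallel$. Therefore
$$|Y_{i+1}-\hat y(\tau)-(e_i)_\parallel|\le24\Lambda^2\tau\theta/\gamma\le\theta/100 .$$
Adding these four bounds gives $|X_{i+1}-Y_{i+1}|\le\theta$, which completes the induction.

The balls are disjoint, so (4) bounds $\|U-V\|_{C^3}$. In each round $y$ avoids the balls of the other rounds, so $y=y_U$ on $[0,t_m]$. For $i\le m$ we have $|t_i-i\tau|\le4T\theta/(\gamma\tau)\le\tau$. Thus, for $t\le T$ in $[i\tau,(i+1)\tau]$,
$$|x(t)-y_U(t)|\le(\Lambda\tau+2\nu)+\theta+4\Lambda\tau\le\gamma^2 .$$
Take $t^*=T$ if $(m+1)\tau>T$, and $t^*=m\tau$ otherwise. In the second case, $|\nabla U(y_U(t^*))|\le\gamma+\Lambda\gamma^2+2\gamma^{20}\le3\gamma$. ∎

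**Lemma 5 (Steering nearly preserves the law).** *Let $V=V_0+\rho Z$, with $V_0$ deterministic and $\rho>0$. Let $x$ be an SGD path with a fixed sample sequence, whose update at $w_n$ depends on $Z$ only through $\nabla Z(w_n)$. Then the law of $Z+\rho^{-1}\sum_ik_i$ is within total variation distance $\theta\gamma^{-50}/\rho$ of the law of $Z$.*

**Proof.** Write $k_i(u)$ for the $i$-th bump when $Z=u$. Because of the rounding, it takes countably many values.

Suppose $k_i(u)\ne0$. By step 2, it vanishes on a neighborhood of $x([0,i\tau])\cup y([0,t_i])$. Adding a multiple of it to $u$ therefore leaves $x$ unchanged up to time $i\tau$. By uniqueness of solutions and induction on the rounds, it also leaves $y$ unchanged up to time $t_i$, along with all tests and choices in rounds $0,\dots,i$. Hence
$$k_j(u+c\,k_i(u))=k_j(u)\qquad\text{for all }j\le i\text{ and }c\in\mathbb R. \tag{5}$$
This is trivially true when $k_i(u)=0$.

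Put $S_i(u)=u+k_i(u)/\rho$ and $G_i(u)=u+\sum_{j\le i}k_j(u)/\rho$, with $G_{-1}$ the identity. By (5), $G_i=G_{i-1}\circ S_i$. Lemma 2(a) and (4) give
$$d_{TV}\big(G_i(Z),G_{i-1}(Z)\big)\le d_{TV}\big(S_i(Z),Z\big)\le2\gamma^{-40}\theta/\rho .$$
There are at most $T\gamma^{-8}$ completed rounds, and summing over them proves the claim. ∎

### B.3 Where the flow slows down

For the rest of this appendix, let $\Lambda$ be the least power of two above $B^{C_0}$, and put
$$\alpha=\Lambda^{-1/2},\qquad\gamma=\Lambda^{-460},\qquad\theta=\gamma^{115}.$$
By Lemma 1 and Markov's inequality, we can fix a universal $C_0$ so that
$$\Lambda\ge\max\{2^{10},8B,A\},\qquad\alpha\le\varepsilon^2/200,\qquad\Pr\big[\|Z\|_{C^3(D)}>\Lambda/2\big]\le\alpha .$$
The comparison of two paths in the next proof follows the idea of Jin et al. (2017).

**Lemma 6.** *Let $U=F+\delta Z$. Consider the event that $\|U\|_{C^3(D)}\le\Lambda$ and that $y_U$ visits, by time $T$, a point with $|\nabla U|\le3\gamma$ and $\lambda_{\min}(\nabla^2U)<-1/\Lambda$. Its probability is at most $\alpha$.*

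**Proof.** We use bumps at the coarser scale $\gamma_1=\Lambda^{-8}$, with $\tau_1=\gamma_1^8$. Write $y=y_U$ and $g(t)=\nabla U(y(t))$, so that $\dot g=-\nabla^2U(y)\,g$. By Lemma 1(a),
$$\Pr[|g(0)|\le4\gamma_1]\le4\gamma_1/\delta\le1/\Lambda .$$

*Reduction to fixed times.* For multiples $a<b$ of $\tau_1$ in $[0,T]$, let $E_{ab}$ be the event that

- $\|U\|_{C^3(D)}\le\Lambda$;
- $|g(a)|\ge\gamma_1$, $|g|\le4\gamma_1$ on $[a,b]$, and $|g(b)|\le6\gamma$;
- the least eigenvalue $-\lambda$ of $H=\nabla^2U(y(a))$ is at most $-1/(2\Lambda)$.

Suppose the event in the lemma occurs at time $t$, and $|g(0)|>4\gamma_1$. Let $t'$ be the last earlier time at which $|g|=4\gamma_1$. Since $|\dot g|\le\Lambda|g|$, we have $t-t'\ge1/\Lambda$. A path of speed at most $4\gamma_1$ moves at most $\gamma_1\Lambda/2$ in time $T$, and over this distance the Hessian changes by at most $\Lambda^{-6}$. So $E_{ab}$ holds when $a$ and $b$ are the first and last multiples of $\tau_1$ in $[t',t]$.

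*A linear estimate.* Let $q$ be a unit eigenvector for $-\lambda$, chosen as a measurable function of $H$. Suppose that $\dot v=-(H+R(t))v$ on $[a',b]$, with $\|R\|\le\Lambda^{-6}$. Put $\tilde v(t)=e^{-\lambda(t-a')}v(t)$. Since $H+\lambda I\succeq0$ and $(H+\lambda I)q=0$,
$$|\tilde v(t)|\le2|v(a')|,\qquad|\langle q,\tilde v(t)-v(a')\rangle|\le\Lambda^{-5}|v(a')| . \tag{6}$$
On $E_{ab}$ this applies to $v=g$ with $a'=a$, and gives
$$|\langle q,g(a)\rangle|\le6\gamma+\Lambda^{-5}|g(a)|\le|g(a)|/1000 . \tag{7}$$

*The shift.* Round $y(a)$, $g(a)$ and $q$ to a fixed lattice, with errors at most $\gamma$, obtaining $\bar p$, $\bar g$ and $\bar q$. Let $k=k[\bar p,\bar g,\bar q]$ at scale $\gamma_1$. Set $k=0$ instead if $|g(a)|\notin[\gamma_1,4\gamma_1]$ or if the ball meets $y([0,a])$. As in Lemma 5, the map $Z\mapsto k/\delta$ satisfies (2). Its $\mathcal H$-norm is at most $\Lambda\gamma_1^{-40}$.

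On $E_{ab}$, Lemma 3(a) and (b) show that the values of $U$ on the ball lie strictly between $U(y(a+\tau_1))$ and $U(y(a))$. Since $U$ decreases along $y$, the path meets the ball only during $(a,a+\tau_1)$. By (7), $|\bar q_\perp-q|\le1/100$. In particular, $k\ne0$ on $E_{ab}$.

*Few amplitudes are bad.* Suppose that both $U$ and $U'=U+ck$ satisfy $E_{ab}$. They have the same path up to time $a$, and the same $H$, $q$ and $k$. Put $v=y_{U'}-y_U$. As $U'$ is regular, its path satisfies the straightness hypothesis of Lemma 3(c). Hence
$$|v(a+\tau_1)-cq|\le|c|/40 .$$
After time $a+\tau_1$, the path $y_{U'}$ stays outside the ball, so both paths solve the flow equation of $U$. Until time $b$ both remain within $\gamma_1\Lambda/2$ of $y(a)$. Thus (6) applies to $v$ with $a'=a+\tau_1$, giving $|\langle q,\tilde v(b)\rangle|\ge0.9|c|$ and $|\tilde v(b)|\le3|c|$. It follows that
$$12\gamma\ \ge\ |\langle q,\dot v(b)\rangle|\ \ge\ 0.9\lambda|c|-3\Lambda^{-6}|c|\ \ge\ |c|/(4\Lambda).$$

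So $|c|\le48\Lambda\gamma$, and Lemma 2(b) gives $\Pr(E_{ab})\le48\Lambda^2\gamma\gamma_1^{-40}$. There are at most $\Lambda^2\gamma_1^{-16}$ pairs $(a,b)$. The total probability is therefore at most $1/\Lambda+48\Lambda^{-8}\le\alpha$. ∎

### B.4 Proofs of Theorems 1 and 2

Both theorems follow from one coupling.

**Proposition 1.** *Let $Z_0,Z$ be independent standard fields. Let $s\in[\gamma^{60},1]$, $\bar s=\sqrt{1-s^2}$, $0\le\beta\le\gamma^{120}$ and $\eta\le\theta^3$. Put $V=F+\delta(\bar sZ_0+sZ)$. Let $x$ be the path of SGD on $V+\beta\delta Z_0$, where the noise function $\xi$ may depend on $Z_0$.*

*There is a standard field $Z'$, independent of $Z_0$, such that $U=F+\delta(\bar sZ_0+sZ')$ satisfies the following with probability at least $1-7\alpha$:*
$$\|U-V\|_{C^3}\le\Lambda^{-3},\qquad\sup_{t\le T}|x(t)-y_U(t)|\le\Lambda^{-3}.$$
*On the same event $V$ is regular, both paths lie in $D$, and $Z_0$ and $Z$ have $C^3(D)$-norm at most $\Lambda/2$.*

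**Proof.** Except with probability $3\alpha$, the standard fields $Z_0$, $Z$ and $\bar sZ_0+sZ$ all have $C^3(D)$-norm at most $\Lambda/2$. Then $\|V\|_{C^3(D)}\le\Lambda$. By Doob's inequality,
$$\Pr\Big[\max_{n\le T/\eta}\Big|\eta\sum_{j<n}\xi(w_j;z_j)\Big|>\nu/3\Big]\le9\eta\sigma^2T/\nu^2\le\alpha . \tag{8}$$
Off these events, induction on $n$ keeps the iterates in $\mathbb B(w_0,\Lambda^2/3)$. The left side of (3) is then at most $\nu/3+\eta\Lambda+T\beta\Lambda\le\nu$. So Lemma 4 applies.

Run the steering procedure and set $Z'=Z+(\delta s)^{-1}\sum_ik_i$. Condition on $Z_0$ and the samples. By Lemma 5, the conditional law of $Z'$ is within total variation distance $\theta\gamma^{-50}/(\delta s)\le\alpha$ of the standard law. By maximal coupling, we may alter $Z'$ on an event of probability at most $\alpha$ so that its conditional law is exactly standard.

Now $U$ has the law of $F+\delta Z$. Except with further probability $2\alpha$, we have $\|U\|_{C^3(D)}\le\Lambda$ and the event of Lemma 6 does not occur. We work off all these exceptional events, whose total probability is at most $7\alpha$.

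If $t^*=T$ in Lemma 4, we are done. Otherwise put $p=x(t^*)$. Then $|\nabla V(p)|<\gamma$, and $\nabla^2U(y_U(t^*))\succeq-I/\Lambda$. Consequently $\nabla^2V\succeq-3I/\Lambda$ on $\mathbb B(p,\Lambda^{-2})$.

Let $u$ be either $x$ or $y_U$. On $[t^*,T]$ we can write
$$u(t)=u(t^*)-\int_{t^*}^t\nabla V(u)\,dt'+e(t),\qquad|e(t)|\le\gamma^2 .$$
Put $\bar u=u-e$. While $\bar u$ remains in $\mathbb B(p,\Lambda^{-2})$, for almost every $t$,
$$\frac d{dt}|\bar u-p|\le\frac3\Lambda|\bar u-p|+\gamma+\Lambda\gamma^2 .$$
Hence $|\bar u-p|\le e^{3/8}(\gamma^2+2\gamma T)\le\Lambda\gamma/2$, and $\bar u$ never leaves the ball. So both paths stay within $\Lambda\gamma$ of $p$ until time $T$, and $2\Lambda\gamma\le\Lambda^{-3}$. ∎

**Proof of Theorem 1.** Apply Proposition 1 with $s=1$ and $\beta=0$, and put $h'=\delta Z'$. We have $\theta^3\ge B^{-C}$ for a universal $C$. ∎

**Proof of Theorem 2.** Write $h=\delta Z_0$. Take $s=\gamma^{60}$ and $\beta=1-\bar s\le s^2$. Then $V+\beta\delta Z_0=\widetilde F+s\delta Z$, so the path in Proposition 1 is that of randomly regularized SGD.

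Put $h_s=U-F$ and $Q(h)=(F+h)(y_{F+h}(T))$. On the good event of the proposition, $|\widetilde F-V|\le s\Lambda$ on $D$. Therefore
$$\widetilde F(x(T))\le Q(h_s)+s\Lambda+\Lambda^{-2}+\Lambda^{-3}\le Q(h_s)+\varepsilon .$$
By Markov's inequality, the good event has conditional probability at least $1-\varepsilon/8$ given $h$, except for a set of $h$ of probability at most $56\alpha/\varepsilon\le\varepsilon/2$. It remains to show that $\pi(h)=\Pr[Q(h_s)\le Q(h)\mid h]$ satisfies
$$\Pr[\pi(h)\le\varepsilon/4]\le\varepsilon/2 .$$

We use the argument for posterior predictive p-values of Meng (1994). For independent standard fields $X,X_1,X_2$, the pair $(h,h_s)$ has the law of
$$\delta\big(\sqrt{\bar s}\,X+\sqrt{1-\bar s}\,X_1,\ \ \sqrt{\bar s}\,X+\sqrt{1-\bar s}\,X_2\big).$$
In this representation $Q(h)$ and $Q(h_s)$ are i.i.d. given $X$. So $R=\Pr[Q(h_s)\le Q(h)\mid X,X_1]$ satisfies $\Pr[R\le t]\le t$ for all $t\ge0$, and $\pi(h)=\mathbb E[R\mid h]$. For $S=\{\pi(h)\le\varepsilon/4\}$,
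$$\frac\varepsilon4\Pr(S)\ \ge\ \mathbb E[R\,1_S]\ \ge\ \int_0^{\Pr(S)}\big(\Pr(S)-t\big)\,dt\ =\ \frac{\Pr(S)^2}2 .$$
Thus $\Pr(S)\le\varepsilon/2$. ∎

## Appendix C: Proofs from Section 4

**Proof of Theorem 3.** Each property is preserved when $a$ or $P$ increases. We prove (c)⇒(b)⇒(a)⇒(c). Each of the last two steps raises the level by $\varepsilon$.

**(c)⇒(b).** Suppose $\|k\|_{C^3}\le1/(2P)$. While $F>a$, the potential $\Phi$ decreases along $y_{F+k}$ at rate at least $1/2$, so the path stays in the stated sublevel set. Since $|\nabla\Phi|\le P$, its speed is at least $1/(2P)$. Since $0\le\Phi\le P$, it enters $\{F\le a\}$ by time $2P$.

**(b)⇒(a).** Take $T=P$, and let $\Lambda$ be the least power of two above $\max\{2^{10},8P,A\}$. Put $\gamma=\Lambda^{-2}$ and $\theta=\gamma^{60}$, and let $\eta\le\theta^3$. By Doob's inequality as in (8), SGD is an approximate flow of $F$ with probability at least $2/3$.

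On this event, Lemma 4 gives $U$ with $\|U-F\|_{C^3}\le1/P$. By (b), $y_U$ first enters $\{F\le a\}$ at some time $t\le P$, and before then its speed is at least $1/P>3\gamma$. Hence $t^*\ge t$, and $F(x(t))\le a+B\gamma^2\le a+\varepsilon$.

**(a)⇒(c).** A *broken path* from $w$ of duration $t$ follows the flow of $F$, except for finitely many jumps at times in $[0,t)$. We take it to be right-continuous, and allow a jump at time 0. Call it *bad* if $F>a+\varepsilon/2$ along it during $[0,t)$.

*Step 1: a bad path from $w_0$ of duration at least $P+1$ has total jump length $J>P^{-15}$.*

Suppose not. Then $F(w_0)>a$. Put $\eta=P^{-11}$ and $u_0=w_0$, and let $u_n$ be the left limit of the path at time $n\eta$. SGD moves from $u_n$ to $u_{n+1}$ if its noise equals
$$\xi_n^*=(u_n-u_{n+1})/\eta-\nabla F(u_n).$$
We have $|\xi_n^*|\le2J_n/\eta+B^2\eta$, where $J_n$ is the jump length in $[n\eta,(n+1)\eta)$. With $\pi_n=|\xi_n^*|^2/\sigma^2$, this gives
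$$\sum_{n<\lfloor P/\eta\rfloor}\pi_n\le P^2\big(8J^2/\eta^2+2PB^4\eta\big)\le8P^{-6}+2P^{-4}\le1/4 .$$
Let the $n$-th noise be $\xi_n^*$ with probability $1-\pi_n$, and $-(1-\pi_n)\xi_n^*/\pi_n$ otherwise, independently over $n$. It has mean zero and second moment at most $\sigma^2$. With probability at least $3/4$, SGD follows the points $u_n$ and never visits $\{F\le a\}$. This contradicts (a).

*Step 2: a Lipschitz potential.*

Put $M=P+6$ and $L=3MP^{15}$. A path with jumps $j_l$ at times $t_l$ has *cost* $L\sum_le^{-t_l/M}|j_l|$. Let $\Psi(w)$ be the supremum of duration minus cost, over bad paths from $w$ of duration at most $M$.

The path of duration zero is allowed, so $0\le\Psi\le M$. Prepending a jump shows that $\Psi$ is $L$-Lipschitz. By Step 1, any such path from $w_0$ of duration at least $P+1$ costs more than $M$. Hence $\Psi(w_0)\le P+1$.

Let $w$ lie in the open set $\Omega=\{F>a+\varepsilon/2,\ \Psi<M-2\}$. Take $s\le1$ so small that the flow $\phi_t(w)$ of $F$ stays in $\Omega$ for $t\le s$. Given a bad path from $\phi_s(w)$, prepend this piece of flow and truncate at duration $M$. This cannot shorten the duration or raise the cost. There are two cases.

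- If the original duration was at most $M-1$, the duration grows by $s$.
- Otherwise the original cost was at least 1, because $\Psi(\phi_s(w))<M-2$. The delay reduces it by at least $1-e^{-s/M}\ge s/(2M)$.

So $\Psi(w)\ge\Psi(\phi_s(w))+s/(2M)$. By Rademacher's theorem, $\langle\nabla\Psi,\nabla F\rangle\ge1/(2M)$ almost everywhere in $\Omega$.

*Step 3: smoothing.*

Put $r=1/(4MLB)$. Let $\Psi_r$ be the convolution of $\Psi$ with the probability density proportional to $\varphi(\cdot/r)$. Then
$$|\Psi_r-\Psi|\le Lr,\qquad|\nabla\Psi_r|\le L,\qquad\|\nabla^2\Psi_r\|\le CLd/r .$$
So $\Phi=4M\Psi_r$ is nonnegative and satisfies $\|\Phi\|_{C^2}\le P^C$.

Suppose that $\Phi(w)\le\Phi(w_0)+1$ and $F(w)>a+\varepsilon$. On $\mathbb B(w,r)$ we then have $\Psi\le P+2+3Lr<M-2$ and $F>a+\varepsilon/2$. This ball therefore lies in $\Omega$, and
$$\langle\nabla\Phi(w),\nabla F(w)\rangle\ge4M\Big(\frac1{2M}-LBr\Big)=1 .\qquad∎$$
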